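# Sharp $L^p$ error bounds for solving obstacle problems from independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the obstacle problem on the unit cube can be solved from exact values of its data at $N$ independent random points. This is the information used by penalized deep learning methods. For loads in $W^s_\infty$, and obstacles and boundary values in $W^{s+2}_\infty$, the minimax $L^p$ error ($p<\infty$) under uniform sampling has order $N^{-s/d}r_N$. Here $r_N=N^{-1/2}$ for $d\le3$, $r_N=N^{-1/2}\log N$ for $d=4$, and $r_N=(\log N/N)^{2/d}$ for $d\ge5$. The lower bound already holds for the mean of the solution, with a known flat obstacle and arbitrary distributions of the independent points. Thus an obstacle destroys the Monte Carlo rate for the mean exactly when $d\ge4$. For $s=0$, this single number is as hard to estimate as the whole solution in the maximum norm. Two examples give lower bounds, sharp up to logarithms, for zero load ($d\ge3$) and for strictly negative loads ($s=0$, $d\ge5$, uniform sampling).

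*Keywords:* Obstacle problems; Deep neural networks; Sample complexity; Minimax lower bounds; Capacity

## 1. Introduction

The obstacle problem describes an elastic membrane that carries a load $f$, stays above an obstacle $g$, and is attached to the boundary at height $h\ge g$. On $\Omega=(0,1)^d$, its displacement $u$ satisfies

$$
\begin{cases}
-\Delta u\ge f,\quad u\ge g,\quad(-\Delta u-f)(u-g)=0&\text{in }\Omega,\\
u=h&\text{on }\partial\Omega.
\end{cases}\tag{1}
$$

Several neural network methods solve (1) by minimizing a loss evaluated at random points [1,2]. Cheng, Shen, Wang and Liang [1] penalize the constraints and assume $f\in L^\infty$ and $g,h\in W^2_\infty$. For fixed penalties and exact optimization, their main theorem states that $O(\epsilon^{-2d-2}\log(1/\epsilon))$ uniform samples approximate the penalized solution within $\epsilon$ in $H^1$. Their experiments, which monitor the $L^1$ error, do much better. One may therefore ask how many samples are really needed, and whether a weak enough error criterion gives the dimension-independent Monte Carlo rate.

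Optimal rates are known for related problems. Heinrich [3] studied randomized algorithms for linear elliptic equations, and Lu et al. [4] obtained minimax rates for such equations from noisy samples. Without an obstacle and with $h=0$, the mean of $u$ is a weighted integral of $f$. The optimal error for integrating $f\in W^s_\infty$ is $N^{-s/d-1/2}$ in every dimension [5], and independent uniform points attain it [6]. For obstacle problems, Khan, Mardal and Mishra [7] give optimal $H^1$ recovery rates from deterministic points. These results do not determine what random sampling achieves for (1) in weaker norms.

In this work, we answer that question for the mean and for the $L^p$ norms, including the logarithmic factors. Under the smoothness assumptions of [1], the number of independent samples that is necessary and sufficient for accuracy $\epsilon$ has the following order.

| Quantity | $d\le3$ | $d=4$ | $d\ge5$ |
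|---|---|---|---|
| $\int_\Omega u$, no obstacle (classical) | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\int_\Omega u$, with obstacle | $\epsilon^{-2}$ | $\epsilon^{-2}\log^2\frac1\epsilon$ | $\epsilon^{-d/2}\log\frac1\epsilon$ |
| $u$ in $L^p$, $1\le p\le\infty$, with obstacle | $\epsilon^{-2}$ | $\epsilon^{-2}\log^2\frac1\epsilon$ | $\epsilon^{-d/2}\log\frac1\epsilon$ |

The reason is that contact on a set of very small volume lifts the whole membrane, provided the set has enough capacity. We hide such a set from the samples. Capacity effects of this kind are familiar from homogenization [8,9]. We combine them with priors having equal moments, a device used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny [10] and for support size estimation by Wu and Yang [11]. The upper bound uses local interpolation as in [6], followed by a lower confidence bound for the obstacle, in the spirit of pessimism in reinforcement learning [12].

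Section 2 proves the two bounds and combines them in the main theorem. Section 3 treats zero loads and strictly negative loads. Section 4 concludes the paper.

## 2. Sampling error analysis of obstacle problems

Write $u[f,g,h]$ for the solution of (1), and let $I(u)=\int_\Omega u\,dx$. For bounded $f$ and $g,h\in W^2_\infty(\Omega)$, we use the following classical facts [13]. The solution is continuous on $\overline\Omega$ and lies locally in $W^2_p$ for all $p<\infty$. It satisfies $-\Delta u=f$ on the open set $\{u>g\}$. It is the least $z\in C(\overline\Omega)$ with $-\Delta z\ge f$ and $z\ge g$ in $\Omega$, and $z\ge h$ on $\partial\Omega$.

Substitution in (1) gives

$$u[f+\Delta w,g,h]=u[f,g+w,h]-w,\qquad w\in C_c^\infty(\Omega).\tag{2}$$

If $q\in C(\overline\Omega)$ and $-\Delta q=f-f'$, then $u[f',g,h]+q+\|q\|_\infty$ is a supersolution for the load $f$. By symmetry,

$$\|u[f,g,h]-u[f',g,h]\|_\infty\le2\|q\|_\infty.\tag{3}$$

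### 2.1. Sampling model

Fix an integer $s\ge0$. Let $\mathcal F_s$ consist of the triples $(f,g,h)$ with

$$\|f\|_{W^s_\infty(\Omega)},\ \|g\|_{W^{s+2}_\infty(\Omega)},\ \|h\|_{W^{s+2}_\infty(\Omega)}\le1,\qquad g\le h\text{ on }\partial\Omega.$$

Each norm is the maximum over the partial derivatives. For $s=0$, the load is a Borel function with $|f|\le1$ everywhere.

Let $X_1,\dots,X_N\in\Omega$ and $Y_1,\dots,Y_N\in\partial\Omega$ be independent. An *estimator* is any measurable, possibly randomized, function of these points and of the values $f(X_i)$, $g(X_i)$, $h(Y_i)$. Sampling is *uniform* if the points are uniform on $\Omega$ and $\partial\Omega$. In general the $X_i$ may have different laws, and $\pi$ denotes the average of these laws. Set

$$
\epsilon_N=N^{-s/d}r_N,\qquad r_N=\begin{cases}N^{-1/2},&d\le3,\\ N^{-1/2}\log N,&d=4,\\(\log N/N)^{2/d},&d\ge5.\end{cases}
$$

Throughout, $N$ is sufficiently large. This threshold and the positive constants $c,C$ depend only on $d$, $s$ and the moment exponent $p$.

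Let $\Gamma$ be the radial fundamental solution of $-\Delta$. Put $\delta_n=(\log n/n)^{1/d}$ and $\Gamma_n(x)=\Gamma(\max\{|x|,\delta_n\})$. Polar coordinates give

$$
\|\Gamma-\Gamma_n\|_{L^1(\mathbb R^d)}\le C\delta_n^2\le Cr_n,\qquad
\sqrt{\tfrac{\log n}{n}}\,\|\Gamma_n\|_{L^2([-2,2]^d)}\le Cr_n\ \text{ if }d\ge4.\tag{4}
$$

### 2.2. Moment matching and capacity

We use the following testing argument. Suppose that two priors on the data give observation laws $\mathbb P_0,\mathbb P_1$ with total variation distance at most $1/10$. Suppose also that, for some $A\in\mathbb R$ and $\epsilon>0$,

$$\mathbb P_0\big(I(u)\le A-\epsilon\big)\ge\tfrac45,\qquad\mathbb P_1\big(I(u)\ge A+\epsilon\big)\ge\tfrac45.\tag{5}$$

Every estimator $\widehat I$ satisfies $\mathbb P_0(\widehat I\ge A)+\mathbb P_1(\widehat I<A)\ge9/10$. The two probabilities of $|\widehat I-I(u)|\ge\epsilon$ therefore sum to at least $1/2$. Hence this event has probability at least $1/4$ for some fixed data.

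From now on, $K=\lceil3\log N\rceil$.

**Lemma 1.** *For $0<\tau\le1$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $K$ such that*

$$\operatorname{supp}\nu_0\subset[0,1-\gamma],\qquad\nu_1(\{1\})\ge e^{-K\tau},\qquad\text{where }\gamma=\tau^2/5.$$

**Proof.** Let $L_0,\dots,L_K$ be the Lagrange polynomials for the nodes $x_k=\cos(k\pi/K)$, and let $b=\cosh\tau$. Then $L_k(b)$ has sign $(-1)^k$. Interpolating the constant $1$ and the Chebyshev polynomial of degree $K$ gives $\sum L_k(b)=1$ and $\sum|L_k(b)|=\cosh K\tau$.

Give the first measure the masses $L_k(b)$ at the even nodes. Give the second the masses $|L_k(b)|$ at the odd nodes, and mass $1$ at $b$. They agree on polynomials of degree at most $K$. Their common total mass is $(1+\cosh K\tau)/2\le e^{K\tau}$. Normalize them and apply the map $x\mapsto(1+x)/(1+b)$. It remains to note that $1-2/(1+b)=\tanh^2(\tau/2)\ge\tau^2/5$. □

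Our data will be sums of bumps of radius at most $\ell$, centered at finitely many *sites* $z_j$. The sites may be random but are independent of the sample points. Every open ball of radius $\ell$ contains at most $3^d$ sites. A site is *seen* if $|z_j-X_i|<\ell$ for some $i$. For a function $a$, write $\bar a(x)=\sup_{|y-x|<\ell}|a(y)|$.

**Lemma 2.** *There is $c_0=c_0(d)>0$ with the following property. Let $J\le N$, and let $a_1,\dots,a_J:\mathbb R^d\to[-1,1]$ have disjoint supports and satisfy*

$$N\int\bar a_k^2\,d\pi\le c_0\log N.\tag{6}$$

*Draw $t_1,\dots,t_J$ from a prior on $[-1,1]$, independently of each other and of all points. Then draw conditionally independent signs $\sigma_j\in\{-1,1\}$ with means $\sum_kt_ka_k(z_j)$. For two priors with equal moments up to order $K$, the joint laws of the sample points, the sites and the signs at seen sites have total variation distance at most $N^{-1/2}$.*

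**Proof.** Condition on the sample points and the sites. Let $S_k$ index the seen sites in the support of $a_k$, and put $\Lambda_k=\sum_{j\in S_k}a_k(z_j)^2$. The groups $(\sigma_j)_{j\in S_k}$ are independent, and the remaining seen signs are fair.

With respect to fair signs, the $k$th group has density $\mathbb E_{t_k}\prod_{j\in S_k}(1+t_ka_k(z_j)\sigma_j)$. Expand it in the orthonormal monomials in the signs. Terms of degree at most $K$ agree under the two priors. The squared $L^2$ distance of the densities is therefore at most

$$4\sum_{m>K}\frac{\Lambda_k^m}{m!}\le4\cdot4^{-K}e^{4\Lambda_k}.$$

Thus the total variation distance in the lemma is at most $2^{-K}\sum_k\mathbb Ee^{2\Lambda_k}$.

With $B=2\cdot3^d$, we have $2\Lambda_k\le B\sum_i\bar a_k(X_i)^2$. Since the $X_i$ are independent and $e^{By}\le1+e^By$ on $[0,1]$,

$$\mathbb Ee^{2\Lambda_k}\le\exp\Big(e^BN\int\bar a_k^2\,d\pi\Big)\le N^{1/2}$$

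for $c_0=e^{-B}/2$. Finally, $2^{-K}\le N^{-2}$. □

The next lemma measures the lift produced by a random family of small balls.

**Lemma 3.** *Let $d\ge3$. Let $D\subset\Omega$ be an open box with Green function $G$, and put $T(x)=\int_DG(x,y)\,dy$. Let $B_1,\dots,B_J\subset D$ be disjoint closed balls of radius $R$, with uniform probability measures $m_k$. Select each ball independently with probability at least $\beta$, where $\beta J\ge80$, and set*

$$\mathcal E=\frac{R^{2-d}}{\beta J}+\frac1{J^2}\sum_{k\ne l}\iint G\,dm_k\,dm_l.$$

*With probability at least $9/10$, every nonnegative superharmonic $v\in C(\overline D)$ with $v\ge1$ on the selected balls satisfies*

$$\int_Dv\,dx\ge c\,\mathcal E^{-1}\min_{\bigcup_kB_k}T.$$

**Proof.** By thinning, we may assume that the selection probability is exactly $\beta$. Let $E$ be the union of the selected balls, and let $m=(\beta J)^{-1}\sum_{\text{selected}}m_k$. The mass of $m$ has mean $1$ and variance at most $1/80$. Since $G(x,y)\le\Gamma(x-y)$, its expected energy is at most $C\mathcal E$. By the inequalities of Chebyshev and Markov, with probability at least $9/10$,

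$$m(E)\ge\tfrac12,\qquad\iint G\,dm\,dm\le20C\mathcal E.$$

Let $\mu$ be the equilibrium measure of $E$ in $D$. It is supported on $E$, its potential $G\mu$ is at most $1$, and the variational characterization of capacity [14] gives $\mu(E)\ge m(E)^2/\iint G\,dm\,dm$. The maximum principle gives $v\ge G\mu$. Hence $\int_Dv\ge\int T\,d\mu$, which proves the claim. □

### 2.3. Lower bound

We first show that random signs can imitate a prescribed load. Fix a radial $\psi\in C_c^\infty(B(0,1))$ with $\psi\ge0$ and $\int\psi=1$, and put $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$.

**Lemma 4.** *Let $d\ge4$. Divide $\Omega$ into $n=\ell^{-d}$ cubes of side $\ell$, and let $z_j$ be uniform in the $j$th cube. Suppose that the pairs $(z_j,\xi_j)$ are independent, $|\xi_j|\le1$, and $\mathbb E[\xi_j\mid z_j]=F(z_j)$, where $F=0$ outside $\Omega$. Put*

$$\Phi(x)=\sum_j\xi_j\,\psi\big((x-z_j)/\ell\big).$$

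*Then $\|\Phi\|_{W^s_\infty}\le C\ell^{-s}$ and, with probability at least $1-1/n$,*

$$\|\Gamma*(\Phi-\psi_\ell*F)\|_{L^\infty(\Omega)}\le Cr_n.$$

**Proof.** At most $3^d$ bumps overlap, which proves the first claim. In particular $\Phi$ is bounded by a constant, so by (4) we may replace $\Gamma$ by $\Gamma_n$. The resulting function is $\psi_\ell*Z$, where

$$Z(x)=\frac1n\sum_j\big(\xi_j\Gamma_n(x-z_j)-\mathbb E[\xi_j\Gamma_n(x-z_j)]\big).$$

For $x\in[-1,2]^d$, Bernstein's inequality and (4) give

$$|Z(x)|\le C\Big(\sqrt{\tfrac{\log n}n}\,\|\Gamma_n\|_{L^2([-2,2]^d)}+\delta_n^{2-d}\,\tfrac{\log n}n\Big)\le Cr_n$$

except with probability $n^{-2d-3}$. The function $Z$ is $Cn$-Lipschitz. A union bound over a grid of mesh $n^{-2}$ completes the proof. □

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent, with arbitrary laws. There is a constant obstacle $g\in[-1,0)$, depending on $N$, such that every estimator $\widehat I$ satisfies*

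$$\sup_{\|f\|_{W^s_\infty}\le1}\mathbb P\big(|\widehat I-I(u[f,g,0])|\ge c\,\epsilon_N\big)\ge\tfrac14.$$

**Proof.** For $d\le3$ we use Bakhvalov's argument [5]. Take $g=-1$. The solution of Poisson's equation is bounded by $1/8$, so the obstacle is inactive and $I(u)=\int Tf$, with $T$ as in Lemma 3 for $D=\Omega$. Place $2N$ disjoint bumps of width comparable to $N^{-1/d}$ and height $cN^{-s/d}$ in $[\frac14,\frac34]^d$, with independent fair signs. At least $N$ signs are unobserved, and each has a coefficient at least $cN^{-s/d-1}$ in $I(u)$. By the Littlewood–Offord inequality, every interval of length $c'N^{-s/d-1/2}$ has conditional probability at most $1/2$ if $c'$ is small. This proves the claim.

Now let $d\ge4$.

*Step 1: the profile.* Choose the following parameters, with $1/(2\rho)$ an integer:

$$
\begin{array}{llll}
d\ge5:&\rho\asymp(\log N/N)^{1/d},&R=\rho/8,&P=\rho^2;\\
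d=4:&\rho\asymp N^{-1/6},&R=N^{-1/5},&P=N^{-1/2}.
\end{array}
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For a small constant $\kappa>0$, define

$$L=\log\frac\rho{4R},\qquad H=\kappa PL,\qquad\varphi(x)=H\,\chi\Big(\frac1L\log\frac\rho{4|x|}\Big).$$

Then $H\asymp\kappa r_N$ in both cases. Moreover, $\varphi=H$ on $B(0,R)$, $\varphi=0$ outside $B(0,\rho/4)$, and

$$|\Delta\varphi(x)|\le C\kappa P|x|^{-2}\mathbf 1_{\{R\le|x|\le\rho/4\}}.$$

Take $\ell=\lceil(MN)^{1/d}\rceil^{-1}$ and $n=\ell^{-d}$, where the constant $M\ge1$ will be fixed last. Then $\ell\le R/2$. The function $a=\Delta\varphi$ satisfies

$$|a|\le C\kappa,\qquad N\int\bar a^2\,dx\le C\kappa^2NP^2\int_{R/2}^{\rho/2}t^{d-5}\,dt\le C\kappa^2\log N.$$

*Step 2: the priors.* Divide $[\frac14,\frac34]^d$ into disjoint cubes of side $\rho$. At least half of them have $\pi(Q)\le2(2\rho)^d$. Call these $Q_1,\dots,Q_J$, so that $J\asymp\rho^{-d}$ and $J\le N$.

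If $y$ lies in the cube of side $\rho/8$ concentric with $Q_k$, then $\bar a(\cdot-y)$ is supported in $Q_k$. Averaging over $y$ gives such a point $y_k$ with

$$\int\bar a(x-y_k)^2\,d\pi(x)\le(8/\rho)^d\pi(Q_k)\int\bar a^2\,dx\le C\int\bar a^2\,dx.$$

Fix $\kappa$, independently of $M$, so that the functions $a_k=a(\cdot-y_k)$ are bounded by $1$ and satisfy (6).

Apply Lemma 1 with $\tau=1/(8d)$. Then $\gamma$ is a constant and $\nu_1(\{1\})\ge\beta:=N^{-1/(2d)}$. Under $\mathbb P_i$, draw $\theta_1,\dots,\theta_J$ independently from $\nu_i$, and put

$$w=\sum_k\theta_k\varphi(\cdot-y_k),\qquad w_\ell=\psi_\ell*w.$$

Take the sites of Lemma 4, and let $\xi_j=\sigma_j$ be signs with means $\Delta w(z_j)$. The data are

$$f=\lambda\Phi,\qquad g=-\lambda(1-\gamma)H,\qquad h=0,$$

where $\lambda=c\ell^s$ is small enough that they lie in $\mathcal F_s$. The values $f(X_i)$ involve only the signs at seen sites. By Lemma 2, the observation laws are within $N^{-1/2}$ of each other.

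*Step 3: separation.* Apply Lemma 4 conditionally on the $\theta_k$, with $F=\Delta w$. By (2), (3) and positive homogeneity, with probability at least $1-1/n$,

$$\|\lambda^{-1}u-(v-w_\ell)\|_\infty\le Cr_n,\qquad v=u[0,\,w_\ell-(1-\gamma)H,\,0].\tag{7}$$

Under $\mathbb P_0$ we have $w_\ell\le(1-\gamma)H$, so $v=0$.

Under $\mathbb P_1$, the function $v$ is nonnegative and superharmonic, and $v\ge\gamma H$ on every ball $B(y_k,R/2)$ with $\theta_k=1$. Apply Lemma 3 in $D=\Omega$. On these balls $T\ge c$. The centers are $c\rho$-separated, so $J^{-2}\sum_{k\ne l}|y_k-y_l|^{2-d}\le C$. Also,

$$
\frac{R^{2-d}}{\beta J}\le\begin{cases}C\rho^2N^{1/(2d)},&d\ge5,\\ CN^{-4/15+1/8},&d=4,\end{cases}
$$

which tends to zero. Hence $\mathcal E\le C$, and $\int v\ge c_1H$ with probability at least $9/10$. The constant $c_1$ does not depend on $M$.

The integral $\int w_\ell=(\int\varphi)\sum_k\theta_k$ has the same mean under both priors. Its standard deviation is at most $H\rho^dJ^{1/2}=o(H)$. Finally, $r_n/r_N\to M^{-2/d}$. Choose $M$ so that the error in (7) is at most $c_1H/8$. Then (5) holds with $\epsilon=\lambda c_1H/4\asymp\epsilon_N$. □

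### 2.4. Upper bound

In this subsection sampling is uniform. Write $\mathbb M_p[\xi]=(\mathbb E|\xi|^p)^{1/p}$. Without loss of generality, $p>2d$. The next lemma is a version of the local approximation bound in [6].

**Lemma 5.** *Let $k\ge1$ and $m\ge0$ be integers. Draw $n$ independent points from a law whose restriction to $[0,1]^k$ is a fixed positive multiple of Lebesgue measure. From the sampled values of $\phi$, where $\|\phi\|_{W^m_\infty([0,1]^k)}\le1$, one can construct $\widetilde\phi$ and $b$ with $|\phi-\widetilde\phi|\le b\le C$ and*

$$\sup_x\mathbb M_p[b(x)]\le Cn^{-m/k},\qquad\mathbb M_p[\sup_xb(x)]\le C(\log n/n)^{m/k}.$$

**Proof.** For $m=0$, take $\widetilde\phi=0$ and $b=1$. Otherwise, fix an interior unisolvent set for polynomials of degree less than $m$. Surround its points by balls so small that interpolation at any choice of one point per ball is uniformly stable.

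Call a dyadic cube of side at least $n^{-1/k}$ *good* if each of its rescaled balls contains a sample. Define $\widetilde\phi(x)$ by interpolation in the smallest good cube containing $x$, and let $t(x)$ be its side. If there is none, set $\widetilde\phi(x)=0$ and $t(x)=1$. Taylor's theorem allows $b(x)=Ct(x)^m$. For dyadic $t\ge n^{-1/k}$,

$$\mathbb P(t(x)>t)\le Ce^{-cnt^k},\qquad\mathbb P(\sup_xt(x)>t)\le Cne^{-cnt^k}.$$

Integrating these tails proves the lemma. □

**Lemma 6.** *Let $\|f\|_{W^s_\infty}\le1$ and $q=\Gamma*(f\mathbf 1_\Omega)$. From the samples one can construct bounded functions $\widehat q$ and $e\ge0$ on $\overline\Omega$ such that, for some random variable $\eta\ge0$,*

$$|\widehat q-q|\le e+\eta\ \text{ on }\overline\Omega,\qquad\sup_x\mathbb M_p[e(x)]+\mathbb M_p[\eta]\le C\epsilon_N.$$

*If $s=0$, then $e\le Cr_N$ everywhere.*

**Proof.** Construct $\widetilde f$ and $b$ by Lemma 5 from the first half of the interior samples, and extend them by zero. For the remaining $n\asymp N$ samples, put

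$$W_i(x)=(\Gamma*\widetilde f)(x)+\Gamma_N(x-X_i)\,(f-\widetilde f)(X_i).$$

Given the first half, the absolute bias and the variance of $W_i(x)$ as an estimator of $q(x)$ are bounded by

$$e_1(x)=(|\Gamma-\Gamma_N|*b)(x),\qquad V(x)=(\Gamma_N^2*b^2)(x),$$

respectively. Minkowski's inequality and (4) give

$$\mathbb M_p[e_1(x)]\le C\epsilon_N,\qquad\mathbb M_p[V(x)^{1/2}]\le CN^{-s/d}\|\Gamma_N\|_{L^2([-2,2]^d)}.\tag{8}$$

For $s=0$ we have $b=\mathbf 1_\Omega$, so these bounds are deterministic.

*Case $d\ge4$.* We use the median-of-means estimator. Form an odd number $k\sim A\log N$ of blocks of size $\lfloor n/k\rfloor$, and take the median of the block averages of $W_i(x)$. By the inequalities of Chebyshev and Hoeffding, its error is at most

$$e_0(x)=e_1(x)+2\sqrt{V(x)/\lfloor n/k\rfloor},$$

except with probability $e^{-k/8}$.

There is $C_0=C_0(d)$ with $|q|+|\nabla q|\le C_0$ on $\overline\Omega$. Let $x'$ be a point nearest to $x$ in the grid of mesh $N^{-s-1}$. Define $\widehat q(x)$ as the median at $x'$, truncated to $[-C_0,C_0]$, and put $e(x)=e_0(x')+C_0\sqrt d\,N^{-s-1}$. Let $\eta=2C_0$ if the median bound fails at some grid point, and $\eta=0$ otherwise. For a large constant $A$, a union bound gives $\mathbb M_p[\eta]\le C\epsilon_N$. The bounds on $e$ follow from (4) and (8).

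*Case $d\le3$.* Let $\widehat q$ be the average of the $W_i$, and let $Z$ be $\widehat q$ minus its conditional mean. Put $e=e_1$ and $\eta=\|Z\|_\infty$. For $x,x'\in\overline\Omega$ and $t=|x-x'|$, the kernel $D=\Gamma_N(x-\cdot)-\Gamma_N(x'-\cdot)$ satisfies

$$\|D\|_{L^2(\Omega)}^2\le Ct,\qquad\|D\|_{L^\infty(\Omega)}\le C\min\{\delta_N^{-1},t\delta_N^{1-d}\}\le C\sqrt{Nt}.$$

For the first bound, use $|\Gamma_N(y)|\le C|y|^{(1-d)/2}$ within distance $2t$ of $x$, and $|\nabla\Gamma_N(y)|\le C|y|^{1-d}$ elsewhere. Apply Rosenthal's inequality conditionally, followed by Minkowski's inequality and Lemma 5. This gives

$$
\mathbb E|Z(x)-Z(x')|^p\le CN^{-ps/d}\big(N^{-p/2}\|D\|_2^p+N^{1-p}\|D\|_\infty^{p-2}\|D\|_2^2\big)\le C\epsilon_N^p\,t^{p/2}.
$$

The same calculation with $D=\Gamma_N(x-\cdot)$ gives $\mathbb M_p[Z(x)]\le C\epsilon_N$. Since $p>2d$, Kolmogorov's continuity estimate yields $\mathbb M_p[\eta]\le C\epsilon_N$. □

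Apply Lemma 5 also to $g$, and to $h$ on each face, obtaining $(\widetilde g,b_g)$ and $(\widetilde h,b_h)$. For $d=1$, take $(\widetilde h,b_h)=(h,0)$ at a sampled endpoint and $(0,1)$ otherwise. Call a superharmonic function $z\in C(\overline\Omega)$ *admissible* if

$$z\ge\widetilde g-b_g-\widehat q-e\ \text{ in }\Omega,\qquad z\ge\widetilde h-b_h-\widehat q-e\ \text{ on }\partial\Omega.$$

Our estimator is

$$\widehat u=\widehat q+\widehat v,\qquad\widehat v(x)=\inf\{z(x):z\text{ admissible}\}.\tag{9}$$

It is measurable, because $\widehat v$ is upper semicontinuous in $x$ and is $1$-Lipschitz in the two lower bounds with respect to the supremum norm.

**Theorem 2.** *Under uniform sampling, for every $(f,g,h)\in\mathcal F_s$,*

$$\sup_{x\in\Omega}\mathbb M_p[\widehat u(x)-u(x)]\le C\epsilon_N.$$

*If $s=0$, then also $\mathbb E\|\widehat u-u\|_\infty\le Cr_N$. If $f=0$ is known, then taking $\widehat q=e=0$ improves the first bound to $CN^{-(s+2)/d}$.*

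**Proof.** The function $v=u-q$ is superharmonic, and $v+\eta$ is admissible. Hence $\widehat v\le v+\eta$.

Fix $x\in\Omega$. If $u(x)>g(x)$, let $\omega_x$ be the harmonic measure at $x$ of the open set $\Omega\cap\{u>g\}$. Otherwise, let $\omega_x$ be the unit mass at $x$. Then $v(x)=\int v\,d\omega_x$, and $z(x)\ge\int z\,d\omega_x$ for every admissible $z$.

The measure $\omega_x$ is carried by $\{u=g\}\cup\partial\Omega$. On this set every admissible $z$ satisfies

$$z\ge v-2E-\eta,\qquad E=e+b_g\mathbf 1_\Omega+b_h\mathbf 1_{\partial\Omega}.$$

Integrating and taking the infimum over $z$, we obtain

$$|\widehat u(x)-u(x)|\le2\int E\,d\omega_x+e(x)+2\eta.\tag{10}$$

The measure $\omega_x$ does not depend on the samples. Therefore

$$\mathbb M_p\Big[\int E\,d\omega_x\Big]\le\sup_y\mathbb M_p[E(y)].$$

The first claim now follows from Lemmas 5 and 6, since $N^{-(s+2)/d}\le C\epsilon_N$. The last claim is the case $e=\eta=0$. For $s=0$, take the supremum in (10) and use $\mathbb E\sup E\le C(r_N+\delta_N^2)\le Cr_N$. □

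### 2.5. Main theorem

**Theorem 3.** *Let $d\ge1$ and $s\ge0$ be integers, and let $1\le p<\infty$. Under uniform sampling,*

$$
\inf_{\widehat I}\sup_{\mathcal F_s}\mathbb E|\widehat I-I(u)|\ \asymp\ \inf_{\widehat u}\sup_{\mathcal F_s}\mathbb E\|\widehat u-u\|_{L^p(\Omega)}\ \asymp\ N^{-s/d}r_N.
$$

*For $s=0$, this also holds with $p=\infty$. No other choice of distributions for the independent sample points gives a smaller order.*

**Proof.** We have $|I(\widehat u)-I(u)|\le\|\widehat u-u\|_{L^p}$. The lower bounds follow from Theorem 1. The upper bounds follow from Theorem 2 and Fubini's theorem. □

**Remark.** The lower bound applies to Algorithm 1 of [1] as a solver for (1), with $N$ counting the points drawn in all iterations. It holds for every architecture, penalty and optimizer.

Theorem 3 also holds for the penalized solution $u_\alpha$ considered there, provided $\alpha\ge C/\epsilon_N$. Indeed, $u_\alpha$ solves $-\Delta u_\alpha=f+2\alpha[g-u_\alpha]_+$ with boundary value $h$. Since $0\le-\Delta u-f\le(d+1)\mathbf 1_{\{u=g\}}$, comparison gives $0\le u-u_\alpha\le(d+1)/(2\alpha)$.

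We do not claim that minimizing the loss of [1] attains the upper bound, or that our lower bound is sharp in $H^1$.

## 3. Examples

The loads in Theorem 1 are unknown and change sign. The following examples show that the mean remains almost as hard as the whole solution when either feature is removed.

**Example 1 (zero load).** Let $f=0$, as in the first two experiments of [1], and let $h=0$. Only the obstacle is unknown. Put $m=s+2$. Theorem 2 gives error $CN^{-m/d}$ for the solution, whereas $\int g$ can be estimated with error $CN^{-m/d-1/2}$ [6].

**Theorem 4.** *Let $d\ge3$, and let the sample points be independent, with arbitrary laws. For every estimator $\widehat I$ there is $g\in C_c^\infty(\Omega)$ with $\|g\|_{W^m_\infty}\le1$ such that*

$$\mathbb P\Big(|\widehat I-I(u[0,g,0])|\ge c\,(N\log^{d-1}N)^{-m/d}\Big)\ge\tfrac14.$$

**Proof.** For small constants $\kappa,\kappa'>0$, put

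$$\rho=\kappa\delta_N,\qquad\tau=\kappa'/K,\qquad n_0=\lceil1/\tau\rceil,\qquad\ell=\rho/n_0.$$

Divide $[\frac14,\frac34]^d$ into cubes of side $L\asymp\rho^{1-2/d}$, and keep those with $\pi$-measure at most $2(2L)^d$. Their number is $J\asymp\rho^{2-d}$. Since $L/\rho\to\infty$, the concentric half of each kept cube contains a cube of side $3\rho$ with $\pi$-measure at most $C\rho^d$. Let $Q_k$ be the middle cube of side $\rho$ in the latter, with center $y_k$. Fix $\kappa$ so that $a_k=\mathbf 1_{Q_k}$ satisfies (6).

The sites are the centers of the $n_0^d$ subcubes of side $\ell$ in each $Q_k$. Draw the $\theta_k$ from a prior of Lemma 1, and take $t_k=2\theta_k-1$ in Lemma 2. Call a site *occupied* if its sign is $-1$, which has probability $1-\theta_k$. Fix $\zeta\in C_c^\infty(B(0,1/2))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1/4)$. Set

$$g(x)=\lambda\sum_{j\text{ occupied}}\zeta\big((x-z_j)/\ell\big),\qquad\lambda=c\ell^m.$$

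By Lemma 2, the two observation laws are within $N^{-1/2}$. The constants in the next two estimates do not depend on $\kappa'$.

Under $\nu_1$, each $\theta_k$ differs from $1$ with probability at most $\kappa'$. Comparison with a superharmonic majorant gives

$$u(x)\le\lambda\sum_{k:\,\theta_k\ne1}\min\Big\{1,\Big(\frac{\sqrt d\,\rho}{|x-y_k|}\Big)^{d-2}\Big\}.$$

Thus $\mathbb E\,I(u)\le C\lambda\kappa'J\rho^{d-2}\le C\kappa'\lambda$. Since $u\ge0$, we have $I(u)\le5C\kappa'\lambda$ with probability at least $4/5$.

Under $\nu_0$, condition on the $\theta_k$. The sites are then occupied independently, with probabilities at least $\gamma\ge n_0^{-2}/5$. Apply Lemma 3 to the $Jn_0^d$ balls $B(z_j,\ell/4)$. Separating pairs within one cube $Q_k$ from the other pairs gives

$$\mathcal E\le C\Big(\frac{\ell^{2-d}}{Jn_0^{d-2}}+\frac{\rho^{2-d}}J+\frac1{J^2}\sum_{k\ne l}|y_k-y_l|^{2-d}\Big)\le C.$$

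Hence $I(u)\ge c\lambda$ with probability at least $9/10$.

For small $\kappa'$, condition (5) holds with the two priors interchanged and $\epsilon\asymp\lambda\asymp(N\log^{d-1}N)^{-m/d}$. □

**Example 2 (strictly negative load).** The regularity theory of free boundaries usually assumes $f+\Delta g\le-c$. For bounded loads and $d\ge5$, this assumption improves the rate $r_N$ by at most a power of $\log N$.

**Theorem 5.** *Let $d\ge5$, $s=0$, and let sampling be uniform. There is $b=b(d)\in(0,1/2]$ such that, for $g=0$ and $h=b\,[x_d-\frac12]_+^2$, every estimator satisfies*

$$\sup_{-1\le f\le-b}\mathbb P\big(|\widehat I-I(u[f,0,h])|\ge c\,r_N(\log N)^{-d}\big)\ge\tfrac14.$$

**Proof.** Put $u_0=\frac12[x_d-\frac12]_+^2$, so that $u_0=u[-1,0,u_0]$. We construct loads in $[-C_1,-\frac12]$ with boundary value $u_0$. Dividing all data by $C_1$ then proves the theorem.

*The profile.* Let $e_d$ be the last coordinate vector. For $0<\varsigma<1/2$, the function $\Gamma*(\psi_\varsigma-\psi_{1/2})$ is smooth and nonnegative, and it is supported in $B(0,1/2)$ by Newton's theorem. Its Laplacian is at most $\psi_{1/2}$, while its value at $0$ tends to infinity as $\varsigma\to0$. After translation and multiplication by a small constant, it therefore gives $\varphi\in C_c^\infty(B(e_d,1/2))$ with

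$$0\le\varphi(x)\le\tfrac12x_d^2,\qquad\Delta\varphi\le\big(4\cdot3^d\|\psi\|_\infty\big)^{-1},$$

and with $\varphi(y^*)=\frac12(y_d^*)^2$ at some $y^*\in B(e_d,1/2)$.

*The priors.* Let $\rho=\kappa\delta_N$. Take $J\asymp\rho^{1-d}$ points $y_k$ on a grid of mesh $2\rho$ in $[\frac14,\frac34]^{d-1}\times\{\frac12\}$. Draw the $\theta_k$ from a prior of Lemma 1 with $\tau=1/K$, and put

$$\varphi_k(x)=\frac{\rho^2}{1-\gamma}\,\varphi\Big(\frac{x-y_k}\rho\Big),\qquad w=\sum_k\theta_k\varphi_k.$$

Use the sites of Lemma 4 with $\ell=1/N$. In Lemma 2, take $t_k=2\theta_k-1$ and let $a_k$ be the indicator of $B(y_k+\rho e_d,\rho/2)$. Condition (6) holds for small $\kappa$. Define

$$f(x)=-1+\sum_{j,k}\frac{1+\sigma_j}2\,\Delta\varphi_k(z_j)\,\psi\big((x-z_j)/\ell\big).$$

The bounds on $\Delta\varphi$ give $-C_1\le f\le-\frac12$. The observation laws are within $N^{-1/2}$ by Lemma 2.

Apply Lemma 4 after dividing the coefficients by a constant, and note that $\|w-\psi_\ell*w\|_\infty\le C/N$. By (2) and (3), with probability $1-o(1)$,

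$$\|u-(U-w)\|_\infty\le C/N,\qquad U=u[-1,w,u_0].\tag{11}$$

*Separation.* Under $\nu_0$ we have $0\le w\le u_0$, so $U=u_0$.

Under $\nu_1$, the function $v=U-u_0$ is nonnegative in $\Omega$ and superharmonic in $D=\Omega\cap\{x_d>\frac12\}$. The smooth function $\varphi-\frac12x_d^2$ attains its maximum $0$ at $y^*$. Hence, whenever $\theta_k=1$, Taylor's theorem gives

$$v\ge w-u_0\ge c\gamma\rho^2\quad\text{on }B(y_k+\rho y^*,R),\qquad R=c\sqrt\gamma\,\rho.$$

Apply Lemma 3 in $D$ with $\beta=\exp(-1)$. Comparison in balls of radius $1/8$ tangent to $\{x_d=\frac12\}$ shows that $T\ge c\rho$ on the small balls. Between different small balls, the Green function of the half-space gives $G\le C\rho^2|y_k-y_l|^{-d}$. Summing over the $(d-1)$-dimensional grid, we find

$$\mathcal E\le C(R^{2-d}+\rho^{2-d})/J\le C\gamma^{1-d/2}\rho.$$

With probability at least $9/10$, it follows that

$$\int_\Omega v\ge c\gamma^{d/2}\rho^2\asymp r_N(\log N)^{-d}.$$

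Finally, $\int w$ has the same mean under both priors and standard deviation at most $C\rho^{(d+5)/2}$. This and the error in (11) are $o(r_N(\log N)^{-d})$, so (5) holds. □

## 4. Conclusion

We have found the exact order of the sampling error for the obstacle problem on the cube, both for the mean of the solution and in $L^p$. Under the smoothness assumptions of [1] and for $d\ge5$, accuracy $\epsilon$ in these senses requires order $\epsilon^{-d/2}\log(1/\epsilon)$ independent samples, and the estimator (9) attains this order. The exponent in the sample count must therefore grow linearly with the dimension, whatever network or loss is used, even when only the mean is wanted. For $d\ge4$, our lower bounds rely on independence of the sample points and do not cover correlated or adaptive sampling. The exact logarithmic factors in the two examples remain open.
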